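# The Price of Fixed Confidence in Selecting the Best Optimized System

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic gradients are needed to select, with fixed confidence and tolerance, the best of several systems, each evaluated at the minimizer of its own lower-level objective. Wang, Kim and Zhou size this computation by the asymptotic variance of stochastic gradient descent (SGD). Polyak–Ruppert averaging can reduce that variance by a factor of the order of the condition number $\kappa$. We determine how much of this saving survives when the guarantee must hold for all $\mu$-strongly convex lower-level objectives on $\mathbb R^d$.

We assume independent isotropic Gaussian gradient noise and known upper-level objectives. Cost is measured at instances with quadratic lower levels, affine upper levels and a single acceptable system. The lower bounds hold at every significance level below $1/2$, and the upper bounds hold as that level tends to zero.

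The worst-case ratio of the effective variance to the Polyak–Ruppert variance is $\min\{\kappa,\sqrt d\,\kappa^{1-1/d}\}$, up to universal constants. It is thus bounded for $d=1$ but of order $\sqrt\kappa$ for $d=2$. When $d/\kappa^2\to\infty$, the effective variance at every such instance lies between $1-o(1)$ and $1.76$ times the variance of unaveraged SGD.

## 1 Introduction

Consider the bi-level selection problem

$$\min_{k\in\{1,\dots,K\}} h_k(x_k^*)\qquad\text{s.t.}\qquad x_k^*=\arg\min_{x} f_k(x), \tag{1}$$

where each $f_k$ is $\mu$-strongly convex and is observed through stochastic gradients. Wang, Kim and Zhou [1] introduced its fixed confidence and fixed tolerance formulation: return an $\epsilon$-optimal system with probability at least $1-\alpha$.

They give two ways to set the number of gradient steps. The first is valid but conservative. The second uses a central limit theorem for SGD with step size $1/(\mu\ell)$ at iteration $\ell$. It takes about $2\tilde\sigma^2\log(1/\alpha_t)/\epsilon_t^2$ steps in a stage with tolerance $\epsilon_t$ and significance level $\alpha_t$, where $\tilde\sigma^2$ is the asymptotic variance of $h_k$ at the iterate. They note that this rule has no finite-sample guarantee.

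The second rule appears easy to improve, since $\tilde\sigma^2$ can exceed the efficient variance of averaged SGD [2] by a factor of order $\kappa$. One would expect a suitable stopping rule to be both valid and efficient. We show that this fails in every dimension above one. Our contributions, for the model in Section 2, are as follows.

1. **The price in every dimension.** At quadratic instances, validity inflates the efficient variance by a worst-case factor of order $\min\{\kappa,\sqrt d\,\kappa^{1-1/d}\}$. The lower bound persists if the procedure also knows the smoothness constant up to a universal factor.
2. **The variance in [1] is essentially optimal in high dimension.** When $d\gg\kappa^2$, no valid procedure improves on $\tilde\sigma^2$ by a constant factor at any quadratic instance. If averaging also promises a large gain, our upper and lower bounds on the variance both equal $(1+o(1))\tilde\sigma^2$.
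3. **A matching valid procedure.** One procedure, which knows neither the minimizers nor the Hessians, attains the upper bounds as $\alpha\to0$. It is not computationally efficient.

### Literature Review

**Efficiency in stochastic optimization.** The closest lower bound is due to Zhu, Chatterjee, Duchi and Lafferty [3], who use the same oracle. By adding a linear function to the objective, they show that the Polyak–Ruppert variance is needed to estimate a linear functional of the minimizer. They note that their analysis does not settle the dependence on dimension. Duchi and Ruan [4] and Jiang and Pananjady [5] give asymptotic and non-asymptotic instance-wise efficiency results. To our knowledge, the Polyak–Ruppert variance was the best available lower bound at our instances.

**Valid inference.** Aolaritei et al. [6] give certified stopping rules for SGD. Belomestny, Naumov and Samsonov [7] prove lower bounds for Gaussian approximation and variance estimation along averaged SGD, whereas our bounds cover all procedures. Takatsu and Kuchibhotla [8] construct honest confidence sets from sample losses, which is a different form of access. Cai, Chen and Zhu [9] show that confidence intervals for the minimizer of a univariate convex regression function can adapt to that function. The principle that unlikely alternatives can obstruct adaptation appears in Low [10].

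**Ranking and selection.** Si, Tang and Zheng [11] treat fixed budgets with equal upper and lower objectives. Our reduction to one system follows the change-of-measure and optimal-design approach of [12, 13], and our procedure uses the explore-then-verify idea of [14]. The new work lies in the convex constructions and sampling designs. The designs borrow two standard devices: summing strong convexity inequalities [15], and shrinking a set toward the minimizer [16].

## 2 Problem Statement

Let $\mathcal F$ be the class of twice continuously differentiable, $\mu$-strongly convex functions on $\mathbb R^d$. Write $x_g$ for the minimizer of $g$, $|\cdot|$ for the Euclidean norm, and $|x|_A^2=x^\top Ax$.

**Assumption 1.**

1. Each $f_k$ is an unknown member of $\mathcal F$, and $K\ge2$.
2. A query $(k,x)$ returns $\nabla f_k(x)+\sigma\xi$, with a fresh $\xi\sim\mathcal N(0,I)$.
3. The positive constants $\mu,\sigma,\epsilon$ and the continuous functions $h_k$ are known.

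Giving the $h_k$ to the procedure makes our lower bounds apply regardless of how many function evaluations it uses. Our upper bounds count gradients only.

Put $\theta_k=h_k(x_k^*)$. System $k$ is $\epsilon$-optimal if $\theta_k\le\min_j\theta_j+\epsilon$. For $\alpha\in(0,1/2)$, a possibly randomized adaptive procedure is **$\alpha$-valid** if, for every $(f_1,\dots,f_K)\in\mathcal F^K$, it stops almost surely and returns an $\epsilon$-optimal system with probability at least $1-\alpha$. Let $N_k$ count its queries to system $k$, and let $N=\sum_kN_k$.

We measure cost at **quadratic instances**. These have $f_k(x)=\frac12|x-x_k^*|_{H_k}^2$ with $H_k\succeq\mu I$, affine $h_k$ with gradient $u_k\ne0$, and only one $\epsilon$-optimal system, labelled $1$. Define

$$\Delta_k=\theta_k-\theta_1+\epsilon\quad(k\ge2),\qquad \Delta_1=\min_{k\ge2}\Delta_k .$$

For a single system with data $(H,u)$, put $Q(x)=\frac12|x|_H^2$, $\kappa=\lambda_{\max}(H)/\mu$, and

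$$p=u^\top H^{-2}u,\qquad q=\frac{u^\top H^{-1}u}{\mu},\qquad \bar v=\frac{p+q}{2},\qquad v_{\rm SGD}=u^\top(2\mu H-\mu^2I)^{-1}u .$$

The Polyak–Ruppert variance is $\sigma^2p$. The variance $\tilde\sigma^2$ of [1, Theorem 1], at the step size recommended there, is $\sigma^2v_{\rm SGD}$. Comparing eigenvalue by eigenvalue gives

$$p\le q\le\kappa p,\qquad v_{\rm SGD}\le\bar v\le\min\{\tfrac98v_{\rm SGD},\ v_{\rm SGD}+\tfrac12p\}. \tag{2}$$

For example, at an eigenvalue $\mu/t$ the ratio of the contributions to $\bar v$ and $v_{\rm SGD}$ is $(1+t)(2-t)/2\in[1,9/8]$.

## 3 Effective Variance and Statistical Validity

Two objects describe how hard it is to rule out a unit shift of $\langle u,x^*\rangle$.

A **decoy for $v$** is a random $g\in\mathcal F$ such that

$$\langle u,x_g\rangle\ge1\ \text{ always},\qquad \mathbb E|\nabla g(x)-Hx|^2\le1/v\ \text{ for every }x .$$

A **design for $v$** is a finitely supported probability measure $w$ such that

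$$\int|\nabla g(x)-Hx|^2\,dw(x)\ge1/v\quad\text{for every }g\in\mathcal F\text{ with }\langle u,x_g\rangle\ge1 .$$

Let $v_-(H,u)$ be the supremum of the values admitting a decoy, and $v_+(H,u)$ the infimum of those admitting a design. We call $v_\pm$ the lower and upper **effective variances**. The linear tilt $g(x)=Q(x)-\langle H^{-1}u,x\rangle/p$ is a decoy for $p$. Averaging the design inequality over a decoy then gives

$$p\le v_-\le v_+ .$$

**Theorem 1.** *Under Assumption 1, at every quadratic instance, every $\alpha$-valid procedure satisfies*

$$\mathbb EN_k\ge\frac{2\sigma^2v_-(H_k,u_k)}{\Delta_k^2}\log\frac1{2.4\,\alpha},\qquad k=1,\dots,K.$$

For the converse, define a **plan** $P$ to consist of a probability measure $w$ on $J$ pairs $(k,x)$, a vector $y(k,x)$ for each pair, a radius $\delta>0$, and an answer $i\in\{1,\dots,K\}$. For $\mathbf g\in\mathcal F^K$, write

$$\|\nabla\mathbf g-y\|_w^2=\sum_{(k,x)} w(k,x)\,|\nabla g_k(x)-y(k,x)|^2 .$$

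The plan is **sound** if $i$ is $\epsilon$-optimal under every $\mathbf g$ with $\|\nabla\mathbf g-y\|_w\le\delta$. Its **margin** at the true instance is $M(P)=\delta-\|\nabla\mathbf f-y\|_w$.

Sound plans lie in a countable union of Euclidean spaces. We can therefore fix a sequence $P_1,P_2,\dots$ of sound plans that is dense among them. Let $\mathcal P_R$ contain those $P_j$ whose index and support size are both at most $R$.

To **test $P$ with size $n$**, average $\lceil n\,w(k,x)\rceil$ fresh gradients at each pair to get $\hat y$, and compute $\hat M=\delta-\|\hat y-y\|_w$. The test **passes at level $\beta$** if

$$\hat M\ge\sigma\big(\sqrt{dJ}+\sqrt{2\log(1/\beta)}\big)/\sqrt n .$$

**Algorithm 1 (Explore and certify).** Set $\Lambda=\log(2/\alpha)$ and $\phi=\Lambda^{-1/16}$. Stop as soon as a test in Step 2 or 3 passes, and return that plan's answer.

1. Test each plan in $\mathcal P_{\phi^{-2}}$ with size $\phi^{-8}$. Keep the plan with the largest estimate $\hat M$, if there is one.
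2. If $\hat M\ge\phi$, test that plan again with size $2\sigma^2\Lambda/((1-\phi)\hat M)^2$ at level $\alpha/2$.
3. For $R=1,2,\dots$, test each plan in $\mathcal P_R$ with size $R^2\Lambda$ at level $\alpha2^{-R-1}/R$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 is $\alpha$-valid. At every quadratic instance, with $a_k=2\sigma^2v_+(H_k,u_k)/\Delta_k^2$,*

$$\limsup_{\alpha\to0}\frac{\mathbb EN}{\log(1/\alpha)}\le\Big(a_1^{1/3}+\big(\textstyle\sum_{k\ge2}a_k\big)^{1/3}\Big)^3\le4\sum_ka_k .$$

**Remark.** The middle expression is $(1+o(1))\sum_ka_k$ when $a_1/\sum_ka_k\to0$, as with many comparable systems. It remains to bound $v_-$ and $v_+$.

## 4 The Price in Every Dimension

**Theorem 3.** *Let $d\ge2$, $\kappa\ge2$ and $1\le\omega\le\min\{d,\kappa\}$. For $H=\mu\,\mathrm{diag}(\kappa,\omega,\dots,\omega)$ and $u=e_1$,*

$$v_-\ge\frac{p}{10200}\min\{\kappa,\ \sqrt\omega\,\kappa^{1-1/d}\}.$$

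*If $\omega\le1+\log\kappa$, the decoys can be chosen with $\nabla^2g\preceq C\kappa\mu I$, where $C$ is universal.*

The decoy makes a small change to the gradient in the flat coordinates, which moves the minimizer into a narrow random region. Only inside that region does it alter the coordinate that matters to $h$. The next theorem shows that convexity limits how well such a region can be hidden.

**Theorem 4.** *For every $d\ge1$, $H\succeq\mu I$ and $u\ne0$,*

$$v_+\le1824\,\sqrt d\;p^{1/d}q^{1-1/d}.$$

**Corollary 1.** *There are universal $c,C>0$ such that, for all $d\ge1$ and $\kappa\ge1$,*

$$c\min\{\kappa,\sqrt d\,\kappa^{1-1/d}\}\ \le\ \sup\frac{v_-}{p}\ \le\ \sup\frac{v_+}{p}\ \le\ C\min\{\kappa,\sqrt d\,\kappa^{1-1/d}\}.$$

*The suprema are over $\mu I\preceq H\preceq\kappa\mu I$ and $u\neq0$.*

**Remark 1.** Take $\mu=\omega=1$ in Theorem 3, so that $\mu$ is the exact strong convexity constant. For fixed $d\ge2$,

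$$p=\kappa^{-2},\qquad v_-\asymp v_+\asymp\kappa^{-1-1/d},\qquad v_{\rm SGD}\asymp\kappa^{-1}.$$

Averaging promises a saving of order $\kappa$ over the sample size in [1]. The best valid procedure saves a factor of order $\kappa^{1/d}$.

**Remark 2.** Our decoys have bounded minimizers and are rescaled by the gaps. The lower bounds therefore also hold on a convex domain containing $x_k^*$ in its interior, once $\Delta_k$ is small enough.

## 5 High Dimension: The Variance of Unaveraged SGD

**Theorem 5.** *Let $H\succeq\mu I$, $u\ne0$ and $r=\sqrt{p/\bar v}\in(0,1]$.*

1. *In every dimension, $v_+\le(1+r-r^2)^2\,\bar v\le\frac{25}{16}\bar v$.*
2. *If $d-2\ge\kappa^2$, then $v_-\ge\bar v/(1+2\gamma)^2$, where $\gamma=(\kappa^2/(d-2))^{1/6}$.*

Combining this with (2), when $d/\kappa^2\to\infty$ we have, uniformly in $(H,u)$,

$$(1-o(1))\,v_{\rm SGD}\le v_-\le v_+\le\tfrac{225}{128}\,v_{\rm SGD}<1.76\,v_{\rm SGD}.$$

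If also $p/v_{\rm SGD}\to0$, then $v_\pm=(1+o(1))v_{\rm SGD}$. Theorem 1 then has the same form as the asymptotic sample size in [1], including the leading constant, with $\Delta_k$ in place of the stage tolerance.

These conclusions extend beyond quadratics when the gaps are small.

**Proposition 1.** *Under Assumption 1, let each $h_k$ be differentiable at $x_k^*$. Put $H_k=\nabla^2f_k(x_k^*)$ and $u_k=\nabla h_k(x_k^*)\ne0$. Vary $\epsilon$ and the additive constants in the $h_k$ so that $\max_k\Delta_k\to0$, with system 1 the only $\epsilon$-optimal system.*

1. *The cost bound in Theorem 2 holds up to a factor $1+o(1)$.*
2. *If $H_k\succ\mu I$ and $d-2\ge(\lambda_{\max}(H_k)/\mu)^2$, then Theorem 1 holds for system $k$, uniformly in $\alpha$, with $v_-$ replaced by $(1-o(1))\bar v/(1+2\gamma)^2$.*

## 6 Conclusion

Certifying a selection over all strongly convex objectives can cost much more than estimating the same quantities. We determined the worst-case factor at quadratic instances up to universal constants. In high dimension, the variance used in [1] is essentially the one that a valid procedure must pay.

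The factor of at most $25/16$ in Theorem 5 remains open, as does a practical version of Algorithm 1 with matching finite-$\alpha$ cost. We have not treated the case $h_k=f_k$, or oracles that reuse one random sample at several points.

## Appendix A. Proof of Theorem 1

Fix $k$ with $\mathbb EN_k<\infty$ and a decoy $g$ for $v$. Choose $b>\Delta_1$ if $k=1$, and $b<-\Delta_k$ otherwise. Replace $f_k$ by

$$\tilde f_k(x)=b^2g\big((x-x_k^*)/b\big)\in\mathcal F .$$

This changes $\theta_k$ by $b\langle u_k,x_g\rangle$, so system 1 is no longer $\epsilon$-optimal. It is returned with probability at least $1-\alpha$ under the original instance and at most $\alpha$ under the new one.

Apply the chain rule and data processing inequality for relative entropy to the stopped observations, as in [12, Lemma 1]. For each realization of $g$ this gives

$$\frac1{2\sigma^2}\,\mathbb E\sum_{\text{queries }(k,x)}|\nabla\tilde f_k(x)-\nabla f_k(x)|^2\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ge\log\frac1{2.4\,\alpha}.$$

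The expectation is under the original instance, so the law of the queries does not depend on $g$. Averaging over $g$ bounds the left side by $b^2\,\mathbb EN_k/(2\sigma^2v)$. Let $|b|\downarrow\Delta_k$ and $v\uparrow v_-$. ∎

## Appendix B. Proof of Theorem 2

**Validity.** In a test of size $n$, the error $|\hat M-M(P)|$ is at most $\sigma|Z|/\sqrt n$ for a standard normal $Z\in\mathbb R^{dJ}$. Hence

$$\mathbb P\Big(|\hat M-M(P)|>\sigma(\sqrt{dJ}+t)/\sqrt n\Big)\le e^{-t^2/2}. \tag{3}$$

A sound plan with a wrong answer has negative margin, so it passes at level $\beta$ with probability at most $\beta$. The levels in Steps 2 and 3 sum to at most $\alpha$.

Every instance has a sound plan of positive margin. To see this, put equal mass on the pairs $(k,x_k^*)$, take $y=0$, and answer a best system. Then $\|\nabla\mathbf g\|_w\le\delta$ implies $|x_{g_k}-x_k^*|\le\sqrt K\delta/\mu$. By continuity of the $h_k$, the plan is sound for small $\delta$.

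The margin is continuous in the plan, so some $P_j$ has $M(P_j)>0$. For all $R$ beyond a bound independent of $\alpha$, its threshold in Step 3 is at most $M(P_j)/2$. By (3), it then passes with probability at least $1/2$ in each round. Round $R$ costs at most $R^3\Lambda+R^2$ queries. Thus Step 3 terminates and, if reached, has expected cost $O(\Lambda)$.

**Cost in terms of the margin.** Fix $0<M_0<\sup_PM(P)$, with the supremum over sound plans. Apply (3) with $t=1/\phi$. Outside an event of probability $O(\phi^{-2}e^{-1/(2\phi^2)})$, all errors in Step 1 are $O(\phi^3)$ and the error in Step 2 is $O(\phi^7)\hat M$.

Outside that event, for small $\alpha$, we have $\hat M\ge M_0$. The new estimate in Step 2 is at least $(1-O(\phi^2))\hat M$, while the threshold is $(1-\phi)(1+O(\phi^7))\hat M$. So Step 2 passes.

Step 1 costs $O(\phi^{-10})=o(\Lambda)$, and Step 2 never costs more than $O(\Lambda\phi^{-2})$. The exceptional event therefore contributes $o(\Lambda)$, and

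$$\limsup_{\alpha\to0}\ \mathbb EN/\Lambda\le2\sigma^2/M_0^2. \tag{4}$$

**A plan for a quadratic instance.** Fix $t\in(0,1)$. Put $b_1=t\Delta_1$ and $b_k=(1-t)\Delta_k$ for $k\ge2$, so that $b_1+b_k\le\Delta_k$.

For system $k$, take a design for $v_k$. Map it by $x\mapsto x_1^*+b_1x$ if $k=1$, and by $x\mapsto x_k^*-b_kx$ otherwise. Mix these designs with weights $v_k/(b_k^2S)$, where $S=\sum_kv_k/b_k^2$. Take $y=\nabla\mathbf f$ and answer $1$.

If system 1 is not $\epsilon$-optimal under $\mathbf g$, then either $\theta_1$ has risen by more than $b_1$, or some $\theta_k$ has fallen by more than $b_k$. In either case the design property gives $\|\nabla\mathbf g-y\|_w^2\ge1/S$. Every $\delta<S^{-1/2}$ thus gives a sound plan of margin $\delta$.

Letting $v_k\downarrow v_+(H_k,u_k)$, inequality (4) bounds the limit superior by

$$\frac{a_1}{t^2}+\frac{\sum_{k\ge2}a_k}{(1-t)^2}.$$

Minimizing over $t$ gives the first claimed bound, and $t=1/2$ gives the second. ∎

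## Appendix C. Proof of Theorem 3

Dividing all objectives by $\mu$ multiplies $p$, $q$ and $v_\pm$ by $\mu^2$. We therefore take $\mu=1$ in Appendices C–E.

**Lemma 1.** *Let $g$ be a random $1$-strongly convex function, possibly nonsmooth, such that $g-Q$ is Lipschitz with a nonrandom constant. Suppose $\langle u,x_g\rangle\ge b>0$ and $\mathbb E|\nabla g(x)-Hx|^2\le I$ for almost every $x$. Then $v_-\ge b^2/I$. The resulting decoys inherit any Lipschitz bound on $\nabla g$.*

*Proof.* Convolve $g$ with a smooth symmetric density supported in a ball of radius $\eta$. This preserves strong convexity and gradient Lipschitz bounds, and changes $Q$ only by a constant. By Jensen's inequality, the bound $I$ now holds at every $x$.

Up to an additive constant, $g$ changes uniformly by $O(\eta)$, so its minimizer moves by $O(\sqrt\eta)$. Rescale by $g\mapsto c^{-2}g(c\,\cdot)$ with $0<c<b$, and take $\eta$ small. ∎

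We also use that, for $A\succeq0$, $R\ge0$ and any point $W$,

$$x\mapsto\tfrac12|x|_A^2-\tfrac12(R-|x-W|_A)_+^2\quad\text{is convex}. \tag{5}$$

Indeed, it is an affine function plus $\varphi(|x-W|_A)$, where $\varphi'(\ell)=\max\{\ell,R\}$.

**Construction.** Put $m=d-1$, $x=(x_1,z)$ and $\tau=24\max\{1,\kappa^{1/d}/\sqrt\omega\}$. Draw $\rho$ uniformly from $[\sqrt\tau,2\sqrt\tau]$. Independently, draw $U$ uniformly from the unit sphere of $\mathbb R^m$, and set $Y=\rho U$. With $\ell=|z-Y|$ and $D=(\rho-\ell)_+$, define

$$\Phi(z)=\frac{\omega-1}2\big(|z|^2-D^2\big)+\rho\ell,\qquad B(x_1)=\frac32-\frac12\sin(\sqrt\kappa\,x_1),$$

$$g(x)=\frac\kappa2x_1^2+\frac12|z-Y|^2+\max_{0\le t\le1}\Big\{t\,\Phi(z)+(1-t)B(x_1)-\frac{t^2}2\Big\}.$$

By (5), $\Phi$ is convex. Also $\Phi\ge\rho\ell$ and $\Phi(Y)=0$. Since $B''\ge-\kappa/2\ge1-\kappa$, the function $g$ is $1$-strongly convex.

The maximizing $t$ is $\Phi-B$ clipped to $[0,1]$. It is $0$ when $\Phi\le1$ and $1$ when $\Phi\ge3$. Thus $g$ dominates the function obtained by fixing $t=0$, and equals it at $z=Y$. The minimizer of $g$ is therefore $(s/\sqrt\kappa,Y)$, where $s=\frac12\cos s>0.4$.

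**Gradient discrepancy.** Let $n=(z-Y)/\ell$. Then $\nabla g-Hx=tE_1+(1-t)E_0$, where

$$E_1=\big(0,\ -Y+((\omega-1)D+\rho)\,n\big),\qquad E_0=\big(B'(x_1),\ -Y-(\omega-1)z\big).$$

Fix $x$, and let $T=\langle U,z\rangle/|z|$, with $T=0$ if $z=0$. Since $\ell^2\ge\rho^2(1-T^2)$, we have $D\le\rho T^2$. Using $\mathbb ET^4\le3/m^2$ and $\omega-1\le m$,

$$\mathbb E|E_1|^2\le4\tau(2+\sqrt3)^2\le56\tau .$$

The term $E_0$ appears only on the event $\mathcal E=\{\Phi(z)\le3\}$. On this event $\ell\le3/\rho\le\rho/2$, so

$$\big||z|-\rho\big|\le3/\sqrt\tau,\qquad \rho/2\le|z|\le3\rho/2,\qquad \langle z,U\rangle>0 .$$

Write $\zeta=\langle z-Y,U\rangle$. For $\ell\le\rho$, direct expansion gives

$$\Phi=(\omega-1)\rho(\ell+\zeta)+\rho\ell\ \ge\ \tfrac12\omega\rho(\ell+\zeta). \tag{6}$$

On $\mathcal E$, the component of $z$ orthogonal to $U$ therefore has squared length

$$(\ell-\zeta)(\ell+\zeta)\le\frac6\rho\cdot\frac6{\omega\rho}.$$

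So $U$ makes an acute angle with $z$ whose sine is at most $\eta=12/(\sqrt\omega\,\tau)\le\frac12\kappa^{-1/d}$.

Such a cap has probability at most $\eta^{m-1}$. This is trivial for $m=1$. For $m\ge2$, substitute $a=\eta a'$ in $\int_0^\eta a^{m-2}(1-a^2)^{-1/2}da$. Independence of $\rho$ and $U$ now gives

$$\mathbb P(\mathcal E)\le\frac6\tau\,2^{2-d}\kappa^{-1+2/d}.$$

On $\mathcal E$ we have $|E_0|^2\le\kappa/4+9\omega^2\tau$. Using $\kappa^{2/d}\le\omega\tau^2/576$ and $\omega^22^{2-d}\le9/2$,

$$\mathbb E\big[|E_0|^2\mathbf 1_{\mathcal E}\big]\le\tau+243\le12\tau .$$

Hence $\mathbb E|\nabla g-Hx|^2\le68\tau$. The discrepancy is also uniformly bounded, so Lemma 1 gives $v_-\ge0.16/(68\kappa\tau)$. Since $p=\kappa^{-2}$, this is the claimed bound.

**Smoothness.** The gradient of $g$ is locally Lipschitz, because $t=0$ near $z=Y$. Where $t>0$ we have $\Phi>1$, and (6) implies $\max\{1,\rho/\ell\}\le2\omega\rho^2$. Almost everywhere on that set,

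$$\nabla^2\Phi\preceq\omega\max\{1,\rho/\ell\}I\preceq2\omega^2\rho^2I .$$

Where $0<t<1$, we also have $|\nabla\Phi|\le3\omega\rho$, and the Hessian of $g$ has the extra term $\nabla(\Phi-B)\nabla(\Phi-B)^\top$. Together with $|B'|^2\le\kappa/4$ and $|B''|\le\kappa/2$, this gives $\nabla^2g\preceq(2\kappa+44\omega^2\tau)I$. If $\omega\le1+\log\kappa$, this is $O(\kappa)I$, since $\tau\le24\sqrt\kappa$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

For $d=1$, use the point mass at $1/u$. If $ux_g\ge1$, then $ug'(1/u)\le0$, so the squared discrepancy is at least $H^2/u^2=1/p$.

For $d\ge2$, put $m=d-1$ and $\tau=(q/p)^{1/d}/(912\sqrt d)$. We must show $v_+\le2q/\tau$. If $\tau<1$, this follows from Theorem 5(1), which is proved independently in Appendix E. Assume $\tau\ge1$, and put $\delta^2=\tau/q$.

**The design.** Let $y=H^{-1}u/q$. Then

$$\langle u,y\rangle=1,\qquad |y|=\sqrt p/q,\qquad \langle H(z+sy),y\rangle=s/q\quad\text{for }z\in u^\perp .$$

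Use coordinates on $u^\perp$ that are orthonormal for $\langle\cdot,\cdot\rangle_H$. Let $\mathcal B$ be the cube $[-\delta/\sqrt m,\delta/\sqrt m]^m$, and let $\mathcal B'$ be the ball of radius $9\sqrt m\,\delta$ about the origin.

Let $w_1$ be uniform on the $n^m$ cell midpoints of a grid on $\mathcal B$, with $n$ even. Let $w_2$ be uniform on a fine cubic grid in $y/2+\mathcal B'$. We use $w=(w_1+w_2)/2$.

For a midpoint grid on a cube, the fraction of points in any convex subset differs from its volume fraction by at most $m/n$. To see this, replace one coordinate at a time, noting that a line meets a convex set in an interval. Both grids can therefore be chosen to approximate the volumes of all convex subsets as closely as needed.

**Locating the minimizer.** Let $g\in\mathcal F$ have minimizer $x_g=Z+\beta y$, with $Z\in u^\perp$ and $\beta\ge1$. Write $e(x)=\nabla g(x)-Hx$. It suffices to show that $\int|e|^2dw_1\le\delta^2$ implies $\int|e|^2dw_2\ge\delta^2$.

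For $z\in\mathcal B$, strong convexity gives

$$0\le g(z)-g(x_g)\le\langle Hz+e(z),z-x_g\rangle-\tfrac12|z-x_g|^2\le\delta^2-\langle z,Z\rangle_H+\tfrac12|e(z)|^2. \tag{7}$$

First, (7) implies $\int(\langle z,Z\rangle_H)_+\,dw_1\le\frac32\delta^2$. Under $w_1$ the coordinates are independent and symmetric, with mean absolute value $\delta/(2\sqrt m)$. Condition on their signs, apply Jensen's inequality, and use the Khinchin inequality $\mathbb E|\sum\pm a_i|\ge|a|/\sqrt2$ [17]. This bounds the same integral below by $\delta|Z|_H/(4\sqrt{2m})$. Hence $Z\in\mathcal B'$.

Second, (7) implies $\int(g-g(x_g))\,dw_1\le\frac32\delta^2$. The convex set

$$\mathcal C=\{z\in\mathcal B:\ g(z)-g(x_g)\le3\delta^2\}$$

thus has $w_1(\mathcal C)\ge1/2$. For a fine grid, $\operatorname{vol}\mathcal C\ge\frac13\operatorname{vol}\mathcal B$.

**Finding a large discrepancy.** Put $\eta=1/(48\tau)$ and $\mathcal C'=(1-\eta)Z+\eta\,\mathcal C\subset\mathcal B'$. For $z\in\mathcal C'$, convexity gives

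$$g\big(z+(1-\eta)\beta y\big)-g(x_g)\le3\eta\delta^2=\frac1{16q}.$$

Apply the gradient inequality at $z+y/2$. Since $(1-\eta)\beta-\frac12\ge\frac14$ and $g(z+y/2)\ge g(x_g)$, we obtain

$$\langle\nabla g(z+y/2),y\rangle\le\frac1{4q}.$$

The corresponding value for $Q$ is $1/(2q)$. Therefore $|e(z+y/2)|\ge1/(4\sqrt p)$.

The unit ball in $\mathbb R^m$ has volume at most $(2\pi\mathrm e/m)^{m/2}$, so $\operatorname{vol}\mathcal B'\le(38\delta)^m$. Consequently

$$\frac{\operatorname{vol}\mathcal C'}{\operatorname{vol}\mathcal B'}\ge\frac13(912\,\tau\sqrt m)^{-m}\ge\frac13(p/q)^{1-1/d}.$$

For a fine grid, $w_2(y/2+\mathcal C')\ge\frac14(p/q)^{1-1/d}$. It follows that

$$\int|e|^2dw_2\ge\frac{(q/p)^{1/d}}{64\,q}\ge\delta^2 .$$

So $w$ is a design for $2/\delta^2=2q/\tau$. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 4, Theorem 5(1) and $q\le\kappa p$. For $d=1$ or $\kappa<2$, the lower bound follows from $v_-\ge p$. Otherwise, apply Theorem 3 with $\omega=\min\{d,1+\log\kappa\}$. If $\omega<d$, then $\kappa^{1-1/d}\ge\kappa/\mathrm e$, which suffices. ∎

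## Appendix E. Proof of Theorem 5

In this appendix let $y=H^{-1}u$, so that $|y|^2=p$ and $|y|_H^2=\langle u,y\rangle=q$.

**Part 1.** Put

$$\beta=1-r,\qquad S=\sqrt{\bar v}+\beta\sqrt p=(1+r-r^2)\sqrt{\bar v},\qquad t=\frac1{2S\sqrt{\bar v}},$$

$$a=t\beta y,\qquad x_1=H^{-1}(tu-a),\qquad x_0=x_1-a .$$

Place mass $\pi_1=\sqrt{\bar v}/S$ at $x_1$. Spread the remaining mass $\pi_0=\beta\sqrt p/S$ evenly over the points $x_0+ja/n$, $0\le j<n$.

For $g\in\mathcal F$, let $e=\nabla g-Hx$ and $\delta_1=|e(x_1)|$. Let $\delta_0^2$ be the mean of $|e|^2$ over those $n$ points. With $D=x_g-x_1$, strong convexity gives

$$g(x_g)\ge g(x_1)+\langle\nabla g(x_1),D\rangle+\tfrac12|D|^2,\qquad g(x_0)\ge g(x_g)+\tfrac12|D+a|^2 .$$

Summing gradient inequalities along the segment gives

$$g(x_1)-g(x_0)\ge\langle Hx_1,a\rangle-\tfrac{n+1}{2n}|a|_H^2-\delta_0|a| .$$

Add these three inequalities. Use $Hx_1+a=tu$ and $|D|^2-\delta_1|D|\ge-\delta_1^2/4$ to obtain

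$$t\langle u,D\rangle\le\tfrac14\delta_1^2+\delta_0|a|-t\langle u,a\rangle+\tfrac12|a|^2+\tfrac{n+1}{2n}|a|_H^2 .$$

Now $\langle u,x_1\rangle=t(q-\beta p)$ and $q-2\beta\bar v+\beta^2\bar v=\bar v$. Hence

$$\langle u,x_g\rangle\le\frac{\delta_1^2}{4t}+t\bar v+\beta\sqrt p\,\delta_0+\frac{tq}{2n}\le\frac12+\frac{S^2}2\big(\pi_1\delta_1^2+\pi_0\delta_0^2\big)+\frac{tq}{2n}.$$

The last step uses $1/(4t)=\pi_1S^2/2$, $t\bar v=\pi_1/2$ and $S\delta_0\le(1+S^2\delta_0^2)/2$.

If $\langle u,x_g\rangle\ge1$, the mean squared discrepancy is thus at least $(1-tq/n)/S^2$. Letting $n\to\infty$ gives $v_+\le S^2$. Finally, $1+r-r^2\le5/4$.

**Part 2.** Put $A=H-I$ and $\rho^2=\frac12|y|_A^2=(q-p)/2$. If $\rho=0$, then $\bar v=p$ and the linear tilt suffices. Assume $\rho>0$.

Let $n=d-2$. Draw $U$ uniformly from the unit sphere of an $n$-dimensional subspace orthogonal to $y$ and $Ay$. Then $U$ is also orthogonal to $u=y+Ay$. Put

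$$W=y+\rho U,\qquad R=\rho|U|_A,$$

so that $|W|^2=\bar v$ and $|W|_A^2=2\rho^2+R^2$. In the shifted coordinate $\xi=x-H^{-1}y$, let $\zeta=\langle U,\xi\rangle$ and $D=(R-|\xi-W|_A)_+$. Define

$$\Phi(\xi)=\tfrac12|\xi|_A^2-\tfrac12D^2+\rho|\zeta-\rho|-\rho^2+\gamma\rho\,(|\xi|-|W|)_+,$$

$$g=\tfrac12|\xi-W|^2+\max\{\Phi,0\}.$$

By (5), $g$ is $1$-strongly convex. Since $\Phi(W)=0$, its minimizer is $\xi=W$. Thus $\langle u,x_g\rangle=p+q=2\bar v$.

We next bound the discrepancy almost everywhere, using $Hx=y+\xi+A\xi$. Where $\Phi>0$, it equals $-W-y\pm\rho U$ plus a vector of norm at most $\sqrt\kappa D+\gamma\rho$. The first vector has norm at most $2|W|$.

Where $\Phi\le0$, the discrepancy is $-W-y-A\xi$, of norm at most $2|W|+\sqrt\kappa|\xi|_A$. Since $|W|_A\ge R$, we always have $D\le|\xi|_A$. Therefore $\Phi\le0$ implies

$$|\xi|\le|W|+\rho/\gamma\le2|W|/\gamma,\qquad |\xi|_A^2\le D^2+2\rho|\zeta| .$$

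In both cases,

$$|\nabla g-Hx|\le2|W|+\gamma\rho+\sqrt\kappa D+\sqrt{2\kappa\rho|\zeta|}\;\mathbf 1\{|\xi|\le2|W|/\gamma\}. \tag{8}$$

Fix $\xi$, and put $c=\langle A(\xi-y),U\rangle$. If $|\xi-y|_A=0$, then $D=0$. Otherwise,

$$D^2\le\big(R^2-|\xi-W|_A^2\big)_+=\big(2\rho c-|\xi-y|_A^2\big)_+\le\frac{\rho^2c^2}{|\xi-y|_A^2}.$$

Hence $\mathbb ED^2\le\rho^2\kappa/n$. Also $\mathbb E|\zeta|\le|\xi|/\sqrt n$.

Take $L^2$ norms in (8), using $\rho\le|W|$ and $\kappa/\sqrt n=\gamma^3\le1$:

$$\big(\mathbb E|\nabla g-Hx|^2\big)^{1/2}\le|W|\,(2+\gamma+\gamma^3+2\gamma)\le2\sqrt{\bar v}\,(1+2\gamma).$$

The right side of (8) is uniformly bounded. Lemma 1 with $b=2\bar v$ therefore gives $v_-\ge\bar v/(1+2\gamma)^2$. ∎

## Appendix F. Proof of Proposition 1

Drop the index $k$. As $b\to0$ with either sign, the functions

$$f_b(x)=b^{-2}\big[f(x^*+bx)-f(x^*)\big]$$

converge to $Q$ in $C^2$ on compact sets. Also $[h(x^*+bx)-h(x^*)]/b\to\langle u,x\rangle$ uniformly on compact sets. Fix $\eta\in(0,1)$.

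**Part 1.** Let $w$ be a design for $v$. Suppose $g\in\mathcal F$ satisfies $\int|\nabla g-\nabla f_b|^2dw\le(1-\eta)/v$. For small $b$, this implies $\int|\nabla g-Hx|^2dw<1/v$, and hence $\langle u,x_g\rangle<1$.

The gradient of $g$ is bounded at an atom of $w$, so strong convexity bounds $|x_g|$ uniformly. Thus, for small $b$,

$$\frac{h(x^*+bx_g)-h(x^*)}{b}\le1+\eta .$$

In the original scale, shifting $\theta$ by more than $(1+\eta)|b|$ in the direction of $b$ therefore requires mean squared discrepancy at least $(1-\eta)b^2/v$. Use this in the last step of Appendix B, with $|b|=b_k/(1+\eta)$, and let $\eta\to0$.

**Part 2.** Let $g=Q+\psi$ be a smoothed and rescaled decoy for $v$ from Appendix E. The function $\psi$ is Lipschitz with a nonrandom constant $L$, and $x_g$ is uniformly bounded.

Because $H\succ\mu I$, the construction has $D=0$ and $\Phi>0$ outside a fixed ball. So $\nabla^2\psi\succeq0$ outside a fixed ball. Define $g_b=f_b+(1-\eta)\psi$. Outside that ball, $\nabla^2g_b\succeq\mu I$. Inside it, for small $b$,

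$$\nabla^2g_b\succeq\mu I+\eta(H-\mu I)-o(1)I\succeq\mu I .$$

Hence $g_b\in\mathcal F$, and $\mathbb E|\nabla g_b-\nabla f_b|^2\le1/v$ at every point.

Finally, $|\nabla g_b(x_g)|\le\eta L+o(1)$, so $|x_{g_b}-x_g|\le(\eta L+o(1))/\mu$. Replacing $f$ by $b^2g_b((\cdot-x^*)/b)$ therefore shifts $\theta$ in the direction of $b$ by at least $(1-O(\eta)-o(1))|b|$. Apply Appendix A and let $\eta\to0$. None of these choices depends on $\alpha$. ∎
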